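# How Much Input Data Can Simulation Replace? Minimax Budgets for Ranking and Selection with Finite-Horizon Black-Box Simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking and selection (R&S) when input data and simulation replications both have a price. Each simulator is a black box with bounded output that draws $n_\ell$ i.i.d. variates from the model supplied for source $\ell$. A source may be categorical, normal with known variance, Poisson, or fully nonparametric. With $m_\ell$ observations from source $\ell$, the trade-off between the two resources is governed by $\Psi=\sum_\ell n_\ell^2\min(B_\ell,m_\ell)/m_\ell^2$, where $B_\ell$ is the number of categories, two for the one-parameter families, and infinity for a nonparametric source. Once every source meets a baseline data requirement and $\Psi$ exceeds a logarithmic threshold, the minimax number of replications is the classical R&S requirement multiplied by $\exp(\Theta(\Psi))$. This is attained by extrapolating the posterior of the input model to a negative variance. We deduce the minimax total budget over all adaptive procedures, up to a factor depending only on the number of solutions, the indifference zone and the confidence level. For a fixed number of nonparametric sources with slowly diverging $n_\ell^2/m_\ell$, the exponent is $(\pi^2/2+o(1))\Psi$.

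## 1. Introduction

A decision maker who compares designs by simulation can spend money in two ways. Real-world observations improve the input models, and replications reduce the noise in the simulated means. Song and Kim (2025) optimize this division for Bayesian parametric input models. They obtain asymptotically $\epsilon$-optimal sampling ratios for a finite parameter set and strong consistency for a continuous one. They note that their continuous-parameter methods face a curse of dimensionality, and they list nonparametric input models as their first open question.

Behind both issues lies a more basic question. When the input model is large, how much data and simulation does a reliable selection require, and how far can one substitute for the other? An analysis that fixes the model and lets the budget diverge cannot say, because it hides the dependence on the size of the model.

We answer this question in the minimax sense for finite-horizon simulators with bounded outputs. We keep the form of access used by Song and Kim: the analyst chooses a solution and an input model, and the simulator generates its own variates and returns an output. This restriction matters, since an analyst who can feed raw data directly into the simulator avoids the effect studied here (Remark 1). We assume no smoothness of the simulators.

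**Related Literature.** Joint allocation to data and simulation is also studied, for parametric inputs, by Wu et al. (2017), Ungredda et al. (2022) and Wang and Zhou (2025). Lam and Qian (2022) study the simulation effort needed to estimate input variance, and Morgan et al. (2019) study input-model bias. We know of no earlier matching bounds on data and replications that track the run length and the size of the input model.

Our procedure is a form of the simulation extrapolation of Cook and Stefanski (1994), applied along a path through the Bayesian bootstrap of Rubin (1981). Other high-order bias corrections appear in Jiao and Han (2020), Koltchinskii and Zhilova (2021) and Cui and Liu (2025). Diaconis and Freedman (1980) approximate sampling without replacement by mixtures of i.i.d. laws, while Kerns and Székely (2006) and Janson (2018) represent it exactly by signed mixtures. We need approximate signed mixtures of small norm, and we bound them with operator techniques from Poisson approximation (Deheuvels and Pfeifer 1986).

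The closest precedent for our lower bound is sample amplification (Axelrod et al. 2022), where a verifier who knows the true distribution tries to detect one synthetic sample. A square-root dependence on dimension already appears there. We need exponentially small acceptance probabilities against adaptive procedures. For this we combine the paired perturbations of Paninski (2008) with a reduction to uniformity testing in the spirit of Goldreich (2020). The pairing of duality with the three-lines theorem in Section 6 follows Polyanskiy et al. (2017).

**Our contribution.** For the input families in Assumption 1, we show that the replications needed to compensate for limited data grow exponentially in one explicit index (Theorems 1 and 2). A procedure that guarantees correctness over all bounded simulators pays an exponential price on every simulator, for some input distribution.

We then determine the order of the minimax budget for a fixed number of solutions, indifference zone and confidence level (Theorem 3). At unit costs, $L$ one-parameter sources with $n$ variates each require a budget of order $Ln+L^{3/2}n/\sqrt{\log(Ln)}$. The dependence on dimension is therefore polynomial, and no parameter grid is needed. For one nonparametric source with cost $c$ per observation, the budget is $(\pi^2/4+o(1))\,cn^2/\log n$ as $n\to\infty$ (Theorem 4 and Corollary 2).

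**Paper Organization.** Section 2 states the model. Section 3 presents the procedure and Section 4 the lower bounds. Section 5 optimizes the budget, and Section 6 finds the exact constant for nonparametric inputs. Proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $k\ge2$ solutions and $L\ge1$ independent data sources. Source $\ell$ yields i.i.d. observations from an unknown $P_\ell\in\mathcal P_\ell$ at cost $c_\ell>0$ each. A replication costs one.

**Assumption 1.** *Each $\mathcal P_\ell$ is one of the following:*

- *(a) all distributions on $\{1,\dots,B_\ell\}$, where $2\le B_\ell<\infty$;*
- *(b) all Borel distributions on $\mathbb R$, in which case $B_\ell:=\infty$;*
- *(c) $\{N(\theta,1):\theta\in\mathbb R\}$ or $\{\mathrm{Poisson}(\theta):\theta\ge0\}$, in which case $B_\ell:=2$.*

**Assumption 2.** *A replication is specified by a solution $i$ and an input model $Q=(Q_1,\dots,Q_L)\in\prod_\ell\mathcal P_\ell$. It draws a fresh $X\sim\bigotimes_\ell Q_\ell^{\otimes n_\ell}$ and a fresh independent uniform variable $U$, and reveals only $Y=h_i(X,U)\in[0,1]$. The integers $n_\ell\ge2$ are known. The measurable functions $h_i$ are unknown.*

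Write $\eta_i(Q)=\mathrm E[Y]$ and $P=(P_1,\dots,P_L)$. The target is $i_0=\arg\min_i\eta_i(P)$. A *procedure* may interleave purchases and replications in any adaptive, randomized way.

Fix $\Delta,\delta\in(0,1/10]$. A procedure is *correct* if it stops and returns $i_0$ with probability at least $1-\delta$ on every instance $(P,h_1,\dots,h_k)$ with $\eta_i(P)\ge\eta_{i_0}(P)+\Delta$ for all $i\ne i_0$.

Let $N^*(\mathbf m)$ be the least $N$ such that some correct procedure never uses more than $m_\ell$ observations from each source $\ell$ or more than $N$ replications. Let $T^*$ be the infimum of the $T$ such that some correct procedure never spends more than $T$. Without input uncertainty, the minimax number of replications is of order
$$N_0:=k\Delta^{-2}\log(1/\delta).$$
Our index of data shortage is
$$\Psi(\mathbf m):=\sum_{\ell=1}^L\psi_\ell(m_\ell),\qquad \psi_\ell(m):=\frac{n_\ell^2\min(B_\ell,m)}{m^2}.$$
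Note that $\Psi(a\mathbf m)\le\Psi(\mathbf m)/a$ for $a\ge1$.

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences. The norm $\|\cdot\|$ is the total variation norm, equal to one for a probability measure.

**Remark 1.** Assumption 2 excludes trace-driven simulation. If disjoint blocks of real data could be supplied as $X$, Hoeffding's inequality would give a correct procedure with $O(\Delta^{-2}\log(k/\delta))$ blocks, whatever the value of $\Psi$. Our results thus also measure the cost of passing data through an input model.

## 3. Posterior Extrapolation

Given $m$ observations from a source, define a random input model $Q^s$ for $s>0$.

- For a categorical or nonparametric source, let the distinct observed values have counts $M_1,M_2,\dots$. Give them $\mathrm{Dirichlet}(M_1/s,M_2/s,\dots)$ probabilities.
- For a normal source with sample mean $\bar Z$, draw $\theta\sim N(\bar Z,s/m)$.
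- For a Poisson source with sample total $M$, draw $\theta$ from the gamma law with shape $M/s$ and rate $m/s$. Set $\theta=0$ if $M=0$.

Let $Q^0$ be the maximum likelihood fit. The value $s=1$ gives the posterior under a standard improper prior.

Draw the models independently across sources, and let $R^s$ be the resulting law of $X$ given the data. We can simulate only at $s\ge0$, but the value we want is $s=-1$.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If $S\ge1$ and $m_\ell\ge C_0Sn_\ell$ for all $\ell$, then $R^s$ extends to a family of complex measures that is analytic on a neighborhood of $|s|\le8S$. Moreover:*

*(a) $R^{-1}$ is the conditional law of the first $n_\ell$ observations from each source, given the sufficient statistics (the unordered sample, or the sample total under Assumption 1(c));*

*(b) $\|R^s\|\le\exp\{C_0S^2\Psi(\mathbf m)\}$ for $|s|\le8S$.*

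By part (a), the mean output at $s=-1$ is unbiased for $\eta_i(P)$. Part (b) controls the cost of extrapolating to that point.

**Algorithm 1 (Posterior Extrapolation).**

1. Collect $m_\ell$ observations from each source.
2. Set $\bar\Psi=\max\{\Psi(\mathbf m),1\}$, $D=\log(1/\Delta)$, $S=\max\{1,\sqrt{D/\bar\Psi}\}$ and $J=\lceil C_0S^2\bar\Psi+\log(8/\Delta)\rceil$.
3. For $0\le j\le J$, compute
$$s_j=\frac S2\Big(1-\cos\frac{j\pi}J\Big),\qquad w_j=\prod_{j'\ne j}\frac{-1-s_{j'}}{s_j-s_{j'}},\qquad\kappa=\sum_j|w_j|.$$
4. To obtain one *signed output* of Solution $i$, draw $j$ with probability $|w_j|/\kappa$, run one replication under a fresh $Q^{s_j}$, and record $\kappa\,\mathrm{sign}(w_j)Y$.
5. Apply median elimination (Even-Dar et al. 2006) to the signed outputs, with tolerance $\Delta/3$ and error probability $\delta/2$. Return its selection.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and*
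$$m_\ell\ge Cn_\ell\Delta^{-2}\log(k/\delta)\quad\text{for all }\ell.\tag{1}$$
*Then Algorithm 1 is correct and uses at most $N_0\exp\{C(\bar\Psi+\bar\Psi^{1/4}D^{3/4})\}$ replications.*

## 4. Lower Bounds for Adaptive Procedures

Let $M_\ell$ now denote the possibly random number of observations that a procedure buys from source $\ell$. For a real vector $\mathbf m\ge\mathbf n$, consider the condition
$$\sum_\ell\psi_\ell(m_\ell)\,\frac{M_\ell}{m_\ell}\le\Psi(\mathbf m).\tag{2}$$
It holds when $M_\ell\le m_\ell$ for all $\ell$, and it also lets a procedure move its purchases between sources.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\mathbf m\ge\mathbf n$. Every correct procedure satisfies the following.*

*(a) If $\sum_\ell c_\ell M_\ell\le T$ always holds, then $T\ge C^{-1}\Delta^{-2}\log(1/\delta)\sum_\ell c_\ell n_\ell$. Here the $c_\ell$ may be any nonnegative weights.*

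*(b) If it always satisfies (2) and uses at most $N$ replications, then $N\ge C^{-1}N_0\,e^{\Psi(\mathbf m)/C}$.*

*(c) Suppose $\Psi(\mathbf m)\ge C$, and fix any simulators $h_1,\dots,h_k$ and any $N$. For some $P$, the probability of stopping within $N$ replications with (2) satisfied is at most $2\delta+1/20+Ne^{-\Psi(\mathbf m)/C}$.*

Part (a), with one nonzero weight, shows that (1) is necessary up to its constant and its $\log k$ term. Part (c) applies even to simulators that ignore their inputs. Combining the two theorems gives the trade-off between data and simulation.

**Corollary 1.** *Under Assumptions 1 and 2, if (1) holds and $\Psi(\mathbf m)\ge C\log(1/\Delta)$, then*
$$N_0\,e^{\Psi(\mathbf m)/C}\le N^*(\mathbf m)\le N_0\,e^{C\Psi(\mathbf m)}.$$

## 5. Optimal Allocation of the Budget

Define
$$T_0:=\min_{\mathbf m\ge\mathbf n}\Big\{\sum_\ell c_\ell m_\ell+e^{\Psi(\mathbf m)}\Big\}.\tag{3}$$

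**Theorem 3.** *Under Assumptions 1 and 2, $C^{-1}T_0\le T^*\le C_{k,\Delta,\delta}\,T_0$, where $C_{k,\Delta,\delta}$ depends only on $k,\Delta,\delta$. Algorithm 1 attains the upper bound with a rounded multiple of a minimizer of (3).*

The constants do not depend on $L$, the run lengths, the support sizes or the costs. Two special cases follow by minimizing the data cost subject to $\Psi\le K$ and then choosing $K$.

- **Nonparametric sources.** Let $H=(\sum_\ell n_\ell\sqrt{c_\ell})^2$. Then
$$T_0\asymp1+\sum_\ell c_\ell n_\ell+\frac H{\log(2+H)}.$$
Purchases beyond the baseline may be taken proportional to $n_\ell/\sqrt{c_\ell}$.
- **Bernoulli, normal or Poisson sources.** Let $H=(\sum_\ell(c_\ell n_\ell)^{2/3})^{3/2}$. Then
$$T_0\asymp1+\sum_\ell c_\ell n_\ell+\frac H{\sqrt{\log(2+H)}}.$$
Purchases beyond the baseline may be taken proportional to $(n_\ell^2/c_\ell)^{1/3}$.

## 6. The Exact Constant for Nonparametric Input Models

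**Theorem 4.** *Suppose Assumption 2 holds and every source is nonparametric. Fix $L,k,\Delta,\delta$. Along any sequence for which $n_\ell^2/m_\ell\to\infty$ and $n_\ell^2/m_\ell\le n_\ell^{1/10}$ for every $\ell$,*
$$\log N^*(\mathbf m)=\Big(\frac{\pi^2}2+o(1)\Big)\sum_\ell\frac{n_\ell^2}{m_\ell}.$$

The constant comes from ties among the generated variates. Under any model supported on $m$ observations, the number of ties is essentially mixed Poisson with mean at least $\mu=n^2/(2m)$. A continuous input distribution produces none. We show that the least norm of a signed mixture of such Poisson laws that approximates a point mass at zero is $e^{(\pi^2/2+o(1))\mu}$. The replication requirement is the square of this norm.

**Corollary 2.** *Under Assumption 2, consider one nonparametric source with cost $c$, and fix $c,k,\Delta,\delta$. As $n\to\infty$,*
$$T^*=\Big(\frac{\pi^2}4+o(1)\Big)\frac{c\,n^2}{\log n}.$$

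## 7. Conclusion

For bounded finite-horizon simulators driven by the input models of Assumption 1, simulation can replace data above a baseline amount, at a cost exponential in $\Psi$. This determines the order of the minimax budget and, for one nonparametric source, its leading constant.

The results are worst-case over input distributions. They complement the instance-specific posterior rates of Song and Kim (2025), and known structure in a simulator can lower the requirement. We have not optimized the absolute constants or tested the procedure numerically. General exponential families, random run lengths, and the leading constant of $T^*$ with several sources remain open.

## References

Axelrod B, Garg S, Han Y, Sharan V, Valiant G (2022) On the statistical complexity of sample amplification. arXiv:2201.04315.

Cook JR, Stefanski LA (1994) Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89.

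Cui H, Liu J (2025) A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

Deheuvels P, Pfeifer D (1986) A semigroup approach to Poisson approximation. *Ann. Probab.* 14.

Diaconis P, Freedman D (1980) Finite exchangeable sequences. *Ann. Probab.* 8.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7.

Goldreich O (2020) The uniform distribution is complete with respect to testing identity to a fixed distribution. *Computational Complexity and Property Testing* (Springer).

Janson S (2018) Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450.

Jiao J, Han Y (2020) Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66.

Kerns GJ, Székely GJ (2006) De Finetti's theorem for abstract finite exchangeable sequences. *J. Theoret. Probab.* 19.

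Koltchinskii V, Zhilova M (2021) Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Lam H, Qian H (2022) Subsampling to enhance efficiency in input uncertainty quantification. *Oper. Res.* 70.

Morgan LE, Nelson BL, Titman AC, Worthington DJ (2019) Detecting bias due to input modelling in computer simulation. *Eur. J. Oper. Res.* 279.

Paninski L (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. *Proc. COLT*.

Rubin DB (1981) The Bayesian bootstrap. *Ann. Statist.* 9.

Song E, Kim T (2025) Optimizing input data collection for ranking and selection. arXiv:2502.16659.

Ungredda J, Pearce M, Branke J (2022) Bayesian optimisation vs. input uncertainty reduction. *ACM Trans. Model. Comput. Simul.* 32.

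Wang Y, Zhou E (2025) Ranking and selection with simultaneous input data collection. arXiv:2503.11773.

Wu D, Wang Y, Zhou E (2017) Data-driven ranking and selection under input uncertainty. arXiv:1708.08526.

---

# Electronic Companion

When discussing one source, we drop the subscript $\ell$ and write $\tau=n/m$.

## EC.1. Proofs of Statements in Section 3

We work in the Banach algebra of power series in $u$, normed by the sum of the absolute values of the coefficients. Put $v=u-1$, so that $\|v\|=2$. For $M\ge0$, define
$$g_M=(1-s\tau v)^{-M/s},$$
with $g_M=e^{M\tau v}$ at $s=0$.

**Lemma EC.1.** *There is an absolute $\alpha_0>0$ such that, if $|s|\tau\le\alpha\le\alpha_0$, then for every $M\ge0$,*
$$\|g_M\|\le1+C\alpha^2,\qquad\|g_M-e^{M\tau v}\|\le C\alpha.$$

*Proof.* We may assume $\lambda:=M\tau>0$. Then $g_M=\exp(\lambda v+\lambda v^2w)$, where
$$w=\sum_{j\ge2}(s\tau)^{j-1}v^{j-2}/j.$$
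For small $\alpha_0$, we have $\|w\|\le\alpha$ and $\|w-s\tau/2\|\le\alpha^2$.

The $j$th coefficient of $\lambda v^2e^{\lambda v}$ is the Poisson($\lambda$) probability of $j$ multiplied by $\chi(j)=((j-\lambda)^2-j)/\lambda$. Under that law, $\chi$ has mean $0$ and variance $2$. Hence $\|\lambda v^2e^{\lambda v}\|\le\sqrt2$ for every $\lambda$. Splitting $e^{\lambda v}$ into $j$ equal factors gives $\|(\lambda v^2)^je^{\lambda v}\|\le(\sqrt2j)^j$. Expanding $\exp(\lambda v^2w)$, we obtain
$$\Big\|g_M-e^{\lambda v}\Big(1+\frac{s\tau}2\lambda v^2\Big)\Big\|\le\sqrt2\alpha^2+\sum_{j\ge2}(\sqrt2e\alpha)^j\le C\alpha^2.$$
The subtracted series has norm $\mathrm E|1+s\tau\chi/2|\le(1+\alpha^2/2)^{1/2}$ and lies within $\alpha$ of $e^{\lambda v}$. ∎

Write $(a)_{j,s}=a(a+s)\cdots(a+(j-1)s)$. For a categorical or nonparametric source, a sequence of length $t$ containing the $b$th observed value $N_b$ times has Dirichlet mixture probability
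$$R_t^s(x)=\frac{\prod_b(M_b)_{N_b,s}}{(m)_{t,s}}.\tag{EC.1}$$
For $t=n$, this is analytic in $|s|<1/\tau$. At $s=-1$ it is sampling without replacement.

**Lemma EC.2.** *After decreasing $\alpha_0$ if necessary, $|s|\tau\le\alpha_0$ implies $\|R_n^s\|\le4\prod_b\|g_{M_b}\|-3$.*

*Proof.* By continuity, we may take $s$ nonreal. Then (EC.1) is defined for all $t$, has total mass one, and has consistent marginals. Thus $\|R_t^s\|$ is at least one and is nondecreasing in $t$.

The $j$th coefficient of $g_M$ is
$$(1+s\tau)^{-M/s}\frac{(M)_{j,s}}{j!}\Big(\frac\tau{1+s\tau}\Big)^j.$$
Let $\beta_t$ be the $t$th coefficient of $g_m$. Since $\sum_bM_b=m$, grouping terms by $t=\sum_bN_b$ gives
$$\prod_b\|g_{M_b}\|=\sum_{t\ge0}|\beta_t|\,\|R_t^s\|\ge1+(\|R_n^s\|-1)\sum_{t\ge n}|\beta_t|.$$
Here we used $\sum_t\beta_t=1$. A Poisson variable with mean $m\tau=n$ is at least $n$ with probability at least $1/2$. Lemma EC.1 therefore gives $\sum_{t\ge n}|\beta_t|\ge1/2-C\alpha_0\ge1/4$. ∎

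### Proof of Proposition 1

Norms multiply across sources, so consider one source. Put $\alpha=8S\tau$, which is below $\alpha_0$ when $C_0$ is large.

For a categorical or nonparametric source, (EC.1) gives analyticity and (a). There are at most $\min(B,m)$ distinct observed values. The two lemmas and the inequality $4x-3\le x^4$ give $\|R^s\|\le\exp\{C\alpha^2\min(B,m)\}$.

For a Poisson source, the total of the $n$ variates has generating function $g_M$, and their conditional law given the total does not depend on $s$. At $s=-1$, the total is $\mathrm{Binomial}(M,\tau)$, which proves (a). Lemma EC.1 proves (b).

For a normal source, the mean of the variates is $N(\bar Z,(1+s\tau)/n)$. The residuals are independent of it and have a fixed law. At $s=-1$, the variance is $1/n-1/m$, which proves (a). For complex $s$, the continued density has norm
$$\big(|1+s\tau|/\mathrm{Re}(1+s\tau)\big)^{1/2}\le1+C\alpha^2.$$
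In the last two cases, analyticity follows from the explicit formulas and dominated convergence. ∎

### Proof of Theorem 1

Let $\bar h_i(x)=\mathrm E\,h_i(x,U)$ and $F_i(s)=\int\bar h_i\,dR^s$. Since $S\le\sqrt D$, condition (1) lets us apply Proposition 1.

**Step 1: data error.** Form $r=\min_\ell\lfloor m_\ell/n_\ell\rfloor$ disjoint blocks of data, each of the size of $X$. By Proposition 1(a) and exchangeability, $F_i(-1)$ is the conditional expectation of the average of $\bar h_i$ over these blocks. Jensen's inequality and Hoeffding's lemma give
$$\Pr\{|F_i(-1)-\eta_i(P)|>\Delta/8\}\le2e^{-r\Delta^2/32}\le\delta/(2k).$$

**Step 2: extrapolation error.** Let $\omega(z)=\prod_j(z-s_j)$. Hermite's interpolation formula states that
$$F_i(-1)-\sum_jw_jF_i(s_j)=\frac1{2\pi\mathrm i}\oint_{|z|=8S}\frac{\omega(-1)F_i(z)}{\omega(z)(z+1)}\,dz.$$
Its modulus is at most $\frac87(\frac27)^{J+1}e^{C_0S^2\Psi}\le e^{-J+C_0S^2\Psi}\le\Delta/8$.

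**Step 3: simulation error.** Let $\mathsf T_J$ be the Chebyshev polynomial. The weight $w_j$ has sign $(-1)^j=\mathsf T_J(1-2s_j/S)$. Therefore
$$\kappa=\mathsf T_J(1+2/S)\le e^{2J/\sqrt S}\le\exp\{C(\bar\Psi+\bar\Psi^{1/4}D^{3/4})\}.$$

Given the data, the signed outputs of Solution $i$ are i.i.d. in $[-\kappa,\kappa]$ with mean $\sum_jw_jF_i(s_j)$. By Steps 1 and 2, with probability at least $1-\delta/2$, the mean for $i_0$ is smaller than every other by at least $\Delta/2$.

For $[0,1]$-valued outputs, median elimination returns an $\varepsilon$-optimal solution with probability at least $1-\delta/2$ using at most $Ck\varepsilon^{-2}\log(1/\delta)$ samples. Rescale the outputs and take $\varepsilon=\Delta/(6\kappa)$. The algorithm is then correct and uses at most $C\kappa^2N_0$ replications. ∎

## EC.2. Proofs of Statements in Section 4

We first describe the perturbations. For a categorical or nonparametric source, take an even $b\le B$, a number $0\le\varepsilon\le1/2$, and signs $\sigma_1,\dots,\sigma_{b/2}$. Define
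$$P^\sigma(2j-1)=\frac{1+\varepsilon\sigma_j}b,\qquad P^\sigma(2j)=\frac{1-\varepsilon\sigma_j}b.\tag{EC.2}$$
The *label* of a variate is its value if that lies in $\{1,\dots,b\}$, and is $1$ otherwise.

For a normal or Poisson source, take $b=2$. Give positive variates label $1$ and all others label $2$. Let $P^\sigma$ be the member of the family whose labels follow (EC.2).

In every case, an observation falls in each pair with probability $2/b$. Given that it falls in pair $j$, it has a density $f_+$ or $f_-$ according to $\sigma_j$. These satisfy
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le\mathrm{KL}(f_+\|f_-)\le C\varepsilon^2.\tag{EC.3}$$
Indeed, the two parameters differ by $O(\varepsilon)$ and lie in a fixed compact subset of the interior of the parameter space.

We also use a consequence of the data-processing inequality. If an event has probability at least $0.45$ under one law and at most $\delta$ under another, their KL divergence is at least
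$$0.45\log(1/\delta)-\log2\ge0.1\log(1/\delta).\tag{EC.4}$$

**Lemma EC.3.** *Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. from $q$ on $\{1,\dots,b\}$. Set*
$$W=\sum_{t<t'}\big(1\{X_t=X_{t'}\}-1/b\big),\qquad d(q)=\sum_y\min\{(q_y-1/b)^2,b^{-2}\}.$$
*If $0<\lambda\le b/(128n)$, then*
$$\mathrm E\,e^{-\lambda W}\le\exp\{-\lambda n^2d(q)/8+24\lambda^2n^2/b\}.$$

*Proof.* Split each symbol of mass above $6/b$ at random into pieces with masses in $[3/b,6/b]$. This can only reduce $W$. Let $p$ be the refined law, and now let $X_t$ denote the refined draws. Put
$$d':=\|p\|_2^2-\frac1b=\sum_{y\text{ unsplit}}\Big(q_y-\frac1b\Big)^2+\sum_{y\text{ split}}\Big[\frac1{b^2}+\sum_{z\text{ piece of }y}p_z\Big(p_z-\frac2b\Big)\Big].$$
Then $d'\ge d(q)$ and $\sum_z(p_z-1/b)^2\le4d'/3$. Since $\max_zp_z\le6/b$, we get $\mathrm{Var}(p_{X_1})\le8d'/b$.

Let $\xi_t=\mathbf e_{X_t}-p$, where $\mathbf e_z$ is a unit vector, and let $G_t=\sum_{i<j\le t}\langle\xi_i,\xi_j\rangle$. Then
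$$W\ge\binom n2d'+\Lambda+G_n,\qquad\Lambda=(n-1)\sum_t(p_{X_t}-\|p\|_2^2).$$
The inequality $e^{-x}\le1-x+x^2$ for $x\ge-1$ gives $\mathrm E\,e^{-2\lambda\Lambda}\le\exp(32\lambda^2n^3d'/b)$.

The increment $G_t-G_{t-1}$ is at least $-12n/b$ and has conditional mean zero. Its conditional second moment is at most
$$\frac6b\Big\|\sum_{i<t}\xi_i\Big\|_2^2\le\frac{12}b(G_{t-1}+n).$$
Thus, for $0\le a\le2\lambda$,
$$\mathrm E\,e^{-aG_t}\le e^{12a^2n/b}\,\mathrm E\,e^{-(a-12a^2/b)G_{t-1}}.$$
The new coefficient $a-12a^2/b$ also lies in $[0,2\lambda]$. Induction gives $\mathrm E\,e^{-2\lambda G_n}\le e^{48\lambda^2n^2/b}$. By Cauchy–Schwarz,
$$\log\mathrm E\,e^{-\lambda W}\le-\lambda n^2d'/4+16\lambda^2n^3d'/b+24\lambda^2n^2/b.$$
Finally, $16\lambda n/b\le1/8$. ∎

**Lemma EC.4.** *Suppose $\mathbf m\ge\mathbf n$ and $\Psi=\Psi(\mathbf m)\ge C$. There are a finitely supported prior on $P$ and events $A_P$, determined by a replication's variates and auxiliary random numbers, with the following properties.*

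*(i) A replication under $P$ satisfies $A_P$ with probability at least $0.9$.*

*(ii) Fix simulators that do not depend on $P$, and a procedure that always satisfies (2). Under the prior, there is a stopping time $\zeta$ of the observed history with $\Pr(\zeta<\infty)\le1/20$. Every replication launched before $\zeta$ satisfies $A_P$ with conditional probability at most $e^{-\Psi/C}$.*

*Proof.* **Step 1: construction.** Let $\gamma\le1/4$ be a small absolute constant, chosen in Step 2, and put $\rho=\gamma/(26\cdot4096)$. For each source, set
$$b=2\lfloor\min(B,m)/2\rfloor,\qquad\varepsilon^2=\gamma b/m,\qquad\lambda=\rho b/m,\qquad\phi=b\tau^2.$$
Then $\psi_\ell/2\le\phi_\ell\le\psi_\ell$. Write $\Phi=\sum_\ell\phi_\ell$. Choose all signs in (EC.2) independently and uniformly.

Given the signs, process each label as follows. If it is the more likely member of its pair, switch it to the other member with probability $\varepsilon/(1+\varepsilon)$. Compute $W_\ell$ from the processed labels of source $\ell$, and define
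$$\Gamma=\sum_\ell\lambda_\ell W_\ell,\qquad A_P=\{\Gamma\le\rho^2\Phi\}.$$
Under $P$, the processed labels are uniform and the collision indicators are pairwise uncorrelated. Thus $\mathrm E\Gamma=0$ and $\mathrm{Var}\,\Gamma\le\rho^2\Phi/2$. Chebyshev's inequality proves (i) when $\Phi\ge5/\rho^2$.

**Step 2: the signs remain uncertain.** Replications of the fixed simulators reveal nothing about the signs. Each purchased observation involves only one sign, so the signs stay independent under the posterior. Let $z_{\ell j}$ be their posterior means, and set
$$Z=\sum_\ell\frac{\phi_\ell}\Phi\cdot\frac2{b_\ell}\sum_jz_{\ell j}^2.$$
This is a submartingale starting at zero.

Consider an observation in a pair with current mean $z$, and put $f_z=\frac{1+z}2f_++\frac{1-z}2f_-$. By Bayes' rule and (EC.3), the expected increase of $z^2$ is
$$(1-z^2)^2\int\frac{(f_+-f_-)^2}{4f_z}\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le C\varepsilon^2.$$
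A purchase from source $\ell$ therefore raises $Z$ by at most $C\gamma\psi_\ell/(\Psi m_\ell)$ in conditional expectation. Condition (2) gives $\mathrm EZ\le C\gamma$ at every step.

Let $\zeta$ be the first time $Z>1/2$. Doob's inequality gives $\Pr(\zeta<\infty)\le1/20$ when $\gamma$ is small enough.

**Step 3: every input model is likely to fail the test.** Fix a history with $Z\le1/2$ and an input model $Q$. Suppose $Q$ gives masses $x,y$ to the two labels of a pair. After processing, the first label has mass $x/(1+\varepsilon)$ or $x+\varepsilon y/(1+\varepsilon)$, according to the sign.

If $x+y\ge1/b$, these masses differ by at least $\varepsilon/(2b)$. If $x+y<1/b$, then under either sign some label has mass below $1/(2b)$. In both cases, at least one sign makes the pair contribute at least $\varepsilon^2/(16b^2)$ to $d(q)$, where $q$ is the law of the processed label.

That sign has posterior probability at least $(1-z^2)/4$. When it occurs, the pair contributes at least $a:=\rho\gamma\tau^2/128\le1$ to $\lambda n^2d(q)/8$. Averaging over the sign therefore yields a factor at most $\exp\{-a(1-z^2)/8\}$.

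Lemma EC.3 applies because $m\ge n$. By independence across sources and signs,
$$\mathrm E[e^{-\Gamma}\mid\text{history}]\le\exp\Big\{-\frac{\rho\gamma\Phi(1-Z)}{2048}+24\rho^2\Phi\Big\}\le e^{-2\rho^2\Phi}.$$
Markov's inequality gives $\Pr(A_P\mid\text{history})\le e^{-\rho^2\Phi}$. ∎

### Proof of Theorem 2

**Part (a).** We may assume that the weights are not all zero. Use $b=2$ and one common sign for all sources, with
$$\varepsilon_\ell^2=4\Delta^2c_\ell\Big/\sum_{\ell'}c_{\ell'}n_{\ell'}.$$
Encode the labels of a replication as $\xi_t=\pm1$, with means $\pm\varepsilon_t$. Then $V:=\sum_t\varepsilon_t^2=4\Delta^2$.

The total variation distance $d$ between the two label laws (half the norm of their difference) is the $L^1$ norm, under fair signs, of the odd part of $\prod_t(1+\varepsilon_t\xi_t)$. Apply Khintchine's inequality to the linear term and an $L^2$ bound to the rest:
$$d\ge\sqrt{V/3}-\sqrt{\sinh V-V}\ge\Delta.$$

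Let Solution 1 output the result of the likelihood ratio test between these laws, breaking ties at random. Let Solution 2 output the opposite result, and let all others output one. The two instances have different optima and gaps at least $\Delta$.

The simulators are the same in both instances, so only purchases contribute to the divergence between the histories. By (EC.3), it is at most $C\Delta^2T/\sum_\ell c_\ell n_\ell$. Now apply (EC.4).

**Part (b).** Suppose first that Lemma EC.4 applies, and draw $P$ from its prior. Under $\Pr_0$, let all simulators return fair Bernoulli outputs. Under $\Pr_i$, change only Solution $i$, giving it success probability $1/2-2\Delta1_{A_P}$. It is then optimal with gap at least $\Delta$.

Call a replication a *hit* if it satisfies $A_P$. Under $\Pr_0$, the expected number of hits before $\zeta$ is at most $Ne^{-\Psi/C}$. At least $k-1$ solutions are selected with probability at most $1/2$. One of them, say $i$, receives at most $Ne^{-\Psi/C}/(k-1)$ such hits in expectation.

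Compare the joint laws of $P$, the hit indicators and the history stopped at $\zeta$. Each hit of Solution $i$ contributes $-\frac12\log(1-16\Delta^2)\le10\Delta^2$ to the divergence, and nothing else contributes. The event $\{\zeta=\infty,\ i\text{ is not selected}\}$ has probability at least $0.45$ under $\Pr_0$ and at most $\delta$ under $\Pr_i$. Hence
$$\frac{10\Delta^2Ne^{-\Psi/C}}{k-1}\ge0.1\log(1/\delta).$$
If $\Psi$ is below the threshold of the lemma, repeat the argument with $A_P$ the sure event and $\zeta=\infty$. This gives $N\ge N_0/C$, which suffices.

**Part (c).** Draw $P$ from the same prior. Interrupt the procedure just before it would violate either limit. Let $E$ be the event that it stops on its own without any hit.

For $i=1,2$, modify the given simulators only on $A_P$. There, Solution $i$ returns zero and all others return one. Solution $i$ becomes optimal with gap at least $0.8$.

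Couple each modified instance with the original so that their histories agree until the first hit. Correctness gives $\Pr(E,\ i\text{ is not selected})\le\delta$ for both values of $i$. Thus $\Pr(E)\le2\delta$. A hit has probability at most $1/20+Ne^{-\Psi/C}$. The claimed bound therefore holds on average over the prior, and hence for some $P$. ∎

Corollary 1 follows from Theorem 1 and Theorem 2(b).

## EC.3. Proof of Theorem 3

For the upper bound, note that $\bar\Psi^{1/4}D^{3/4}\le\bar\Psi+D$. Algorithm 1 therefore uses at most $C_{k,\Delta,\delta}e^{C\Psi}$ replications. Multiply a minimizer $\mathbf m$ of (3) by a factor, depending only on $k,\Delta,\delta$, that exceeds this $C$ and ensures (1). After rounding up, the replication count is at most $C_{k,\Delta,\delta}e^{\Psi(\mathbf m)}$, as required.

For the lower bound, take a correct procedure with budget $T$. It must be able to run a replication, so $T\ge1$. Set $K=C_1\log(eT)$, where $C_1\ge1$ is an absolute constant so large that the bound in Theorem 2(b) exceeds $T$ when $\Psi=K$. We claim that some $\mathbf m\ge\mathbf n$ satisfies
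$$\Psi(\mathbf m)\le K,\qquad\sum_\ell c_\ell m_\ell\le\sum_\ell c_\ell n_\ell+T.\tag{EC.5}$$

If $\Psi(\mathbf n)\le K$, take $\mathbf m=\mathbf n$. Otherwise, for $p>0$, let $m_\ell(p)$ be the least $m\ge n_\ell$ with $\psi_\ell(m)\le pc_\ell m$. Equality holds unless $m_\ell(p)=n_\ell$. As $p$ increases, $\Psi(\mathbf m(p))$ moves continuously from $0$ to $\Psi(\mathbf n)$. Choose $p$ so that it equals $K$.

The left side of (2) is at most $pT$. If $pT\le K$, Theorem 2(b) would require more than $T$ replications. Hence $K/p<T$. Since $\sum_\ell c_\ell m_\ell\le\sum_\ell c_\ell n_\ell+K/p$, this proves (EC.5).

Theorem 2(a) gives $\sum_\ell c_\ell n_\ell\le CT$. Evaluating (3) at $C_1\mathbf m$ now gives $T_0\le CT+eT$. ∎

## EC.4. Proofs of Statements in Section 6

For a bounded real sequence $a=(a_j)_{j\ge0}$, write
$$f_a(\lambda)=\sum_ja_je^{-\lambda}\lambda^j/j!.$$

**Lemma EC.5.** *Fix $\gamma\in(0,1)$. There is $c_\gamma>0$ such that the following hold for all sufficiently large $\mu$.*

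*(a) Some $a$ satisfies $\|a\|_\infty\le1$, $a_0\ge1-\gamma$ and $\sup_{\lambda\ge\mu}|f_a(\lambda)|\le e^{-(\pi^2/2-\gamma)\mu}$.*

*(b) If $\|a\|_1\le1$ and $\int_\mu^\infty|f_a|\le e^{-(\pi^2/2+\gamma)\mu}$, then $|a_0|\le8e^{-c_\gamma\mu}$.*

*Proof.* Let $p(u)=\pi\cot(\pi u)$. The function $p(u)-1/u$ is bounded on the strip $0\le\mathrm{Re}\,u\le1/2$, and
$$\mathrm{Re}\,p(x+\mathrm iy)=\frac{\pi\sin2\pi x}{\cosh2\pi y-\cos2\pi x}.$$
Thus $\mathrm{Re}\,p$ vanishes on both boundary lines, except at $u=0$. It is at most $p(x)$ on each interior line $\mathrm{Re}\,u=x$. We apply the three-lines theorem to bounded analytic functions, for which one exceptional boundary point is harmless.

**Part (a).** Put $K=(\pi^2/2-\gamma)\mu$. For a signed measure $\nu$ on $[\mu,\infty)$ with $\|\nu\|\le e^K$, let $b^\nu=\int\mathrm{Poisson}(\lambda)\,d\nu(\lambda)\in\ell^1$. Let $\mathbf e_0$ be the point mass at zero. We claim that
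$$\|b^\nu-\mathbf e_0\|_1>1-\gamma.\tag{EC.6}$$

Suppose not, and define $G(u)=\int e^{-\lambda/u}\,d\nu(\lambda)$ on the right half-plane. For $\mathrm{Re}\,u\ge1/2$, we have $|1-1/u|\le1$ and $G(u)=\sum_jb_j^\nu(1-1/u)^j$. Hence $\gamma\le|G|\le2$ there.

The function $Ge^{\mu p}$ is bounded on the strip. Its modulus is at most $e^K$ on the left boundary and at most $2$ on the right. Write $u=1/2-w$, so that $p(u)=\pi\tan\pi w=\pi^2w+O(|w|^3)$. For $|w|=t\le1/4$ and $\mathrm{Re}\,w\ge0$, the three-lines theorem gives
$$\log|G(u)|\le\log2+2K\,\mathrm{Re}\,w-\mu\,\mathrm{Re}\,p(u)\le\log2-2\gamma\mu\,\mathrm{Re}\,w+C\mu t^3.$$
On the other half of this circle, $\log|G|\le\log2$. By subharmonicity,
$$\log\gamma\le\log|G(1/2)|\le\log2-2\gamma\mu t/\pi+C\mu t^3.$$
This is false for a small fixed $t$ and large $\mu$, which proves (EC.6).

By Hahn–Banach separation, there is an $a$ with $\|a\|_\infty=1$ and $\langle a,\mathbf e_0-b^\nu\rangle\ge1-\gamma$ for all such $\nu$. Taking $\nu$ to be a point mass of weight $\pm e^K$ gives $a_0-e^K|f_a(\lambda)|\ge1-\gamma$ for every $\lambda\ge\mu$. This proves (a).

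**Part (b).** Put $K=(\pi^2/2+\gamma)\mu$, and define
$$H(z)=\sum_j\frac{a_j}{(1-z)^{j+1}},\qquad H_1(z)=\int_0^\mu f_a(\lambda)e^{\lambda z}\,d\lambda,\qquad H_2=H-H_1.$$
We have $|H|\le1$ on $|1-z|\ge1$, and $H_1$ is entire. On the imaginary axis, $H_2(z)=\int_\mu^\infty f_a(\lambda)e^{\lambda z}d\lambda$, so $|H_2|\le e^{-K}$ there.

The map $z=1/u$ takes the strip into $\{\mathrm{Re}\,z\ge0,\ |1-z|\ge1\}$, where $|H_2|\le1+\mu e^{\mu\mathrm{Re}\,z}$. Hence $H_2(1/u)e^{-\mu p(u)}$ is bounded on the strip.

The line $\mathrm{Re}\,u=x$ corresponds to the circle $\mathcal C_x$ with diameter $[0,1/x]$. Let $M(x)=\max_{\mathcal C_x}|H_2|$, and take $x=1/2-t$. For a sufficiently small fixed $t\le1/4$, the three-lines theorem gives
$$M(x)\le\varrho\,M(1/2)^{1-2t},\qquad\varrho:=e^{-2tK+\mu\pi\tan\pi t}\le e^{-\gamma t\mu}.$$

The circle $\mathcal C_{1/2}$ lies in the closed disc bounded by $\mathcal C_x$. The maximum principle for $H_1$ therefore gives $M(1/2)\le2+M(x)$. It follows that $M(x)\le\varrho(2+M(x))$, and so $M(x)\le4\varrho$ for large $\mu$.

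Finally, termwise integration gives $\oint_{\mathcal C_x}H_2\,dz=-2\pi\mathrm i\,a_0$. The radius of $\mathcal C_x$ is at most two, so $|a_0|\le8\varrho$. ∎

### Proof of Theorem 4

Fix a small $\gamma>0$. For each source, put $\mu=n^2/(2m)$, so that $\mu\to\infty$ and $\mu\le n^{1/10}$. All estimates below hold sufficiently far along the sequence.

**Upper bound.** Treat the $m$ observations as distinct indices. Thus $R^s$ is given by (EC.1) on $\{1,\dots,m\}^n$, with every $M_b=1$. Set
$$\kappa=\exp\{(\pi^2/2+2\gamma)\mu/(1-\gamma)\}.$$
We claim that some finitely supported signed measure $\nu$ on $[0,\infty)$ satisfies
$$\|\nu\|\le\kappa,\qquad\Big\|\int R^s\,d\nu(s)-R^{-1}\Big\|\le\gamma.\tag{EC.7}$$
If not, separation gives a function $h$ with $|h|\le1$ such that $F(s)=\int h\,dR^s$ satisfies $F(-1)-\kappa\sup_{s\ge0}|F(s)|\ge\gamma$. Then $f(\lambda):=F(\lambda/\mu-1)$ has $\gamma\le f(0)\le1$ and $|f|\le1/\kappa$ on $[\mu,\infty)$.

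*Step 1: growth of $f$.* Let $r=\lfloor n^{1/3}\rfloor$ and $S=2r/\mu$. For $|\lambda|\le r$, put $z=\lambda/\mu$ and $s=z-1$. Then $|s|\le S$ and $S\tau=4r/n\to0$. The binomial series gives
$$g_1=1+\tau v+z\tau^2v^2/2+O(S^2\tau^3)$$
in norm. The displayed quadratic has coefficients $1-\tau+z\tau^2/2$, $\ \tau-z\tau^2$ and $z\tau^2/2$ in powers of $u$. Hence
$$\|g_1\|\le1+(|z|-\mathrm{Re}\,z)\tau^2/2+CS^2\tau^3.$$
Since $m\tau^2/2=\mu$ and $mS^2\tau^3=16r^2/n\to0$, Lemma EC.2 yields
$$|e^\lambda f(\lambda)|\le8e^{|\lambda|}\qquad(|\lambda|\le r).$$

*Step 2: reduction to Lemma EC.5(b).* Expand $e^\lambda f(\lambda)=\sum_ja_j\lambda^j/j!$. Cauchy's estimate at radius $j$ gives $|a_j|\le24\sqrt j$ for $1\le j\le r$. The estimate at radius $r$ shows that the terms with $j>r$ total at most $e^{-r}$ in modulus when $0\le\lambda\le r/10$.

Put $\tilde a_j=a_j(1-\gamma)^j1\{j\le r\}$. Then $\|\tilde a\|_1\le C_\gamma$ for some $C_\gamma\ge1$ depending only on $\gamma$. If $\mu\le(1-\gamma)\lambda\le r/10$, then
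$$|f_{\tilde a}(\lambda)|\le e^{-\gamma\lambda}(\kappa^{-1}+e^{-r}).$$
For larger $\lambda$, we have $|f_{\tilde a}(\lambda)|\le24\sqrt r\,e^{-\gamma\lambda}$. Because $\mu=o(r)$,
$$\int_{\mu/(1-\gamma)}^\infty|f_{\tilde a}|\le\frac2{\gamma\kappa}.$$
Apply Lemma EC.5(b) to $\tilde a/C_\gamma$, with $\mu/(1-\gamma)$ in place of $\mu$. It gives $a_0\to0$, contradicting $a_0=f(0)\ge\gamma$. This proves (EC.7).

*Step 3: selection.* In Algorithm 1, draw a separate $s_\ell$ from $|\nu_\ell|/\|\nu_\ell\|$ for each source. Multiply the output by $\prod_\ell\|\nu_\ell\|$ and by the product of the signs. The extrapolation error is at most $(1+\gamma)^L-1\le\Delta/8$.

Condition (1) holds because $m_\ell\ge n_\ell^{19/10}$. The proof of Theorem 1 therefore gives $N^*\le CN_0\prod_\ell\kappa_\ell^2$. Letting $\gamma\downarrow0$ proves the upper bound.

**Lower bound.**

*Step 1: construction.* Independently for each source, draw a finite set $\mathcal S$ of i.i.d. uniform points of $[0,1]$, and let $P$ be uniform on $\mathcal S$. Choose $|\mathcal S|$ so large that $n$ draws are distinct with probability at least $1-\gamma$.

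Take $a$ from Lemma EC.5(a), with $(1-\gamma)^2\mu$ in place of $\mu$, and put $r=n-\lceil\sqrt n\rceil$. Replace all variates outside $\mathcal S$ by one dummy symbol. Let $\Xi$ count the repeats before the $r$th distinct symbol appears. Define the score $\omega=a_\Xi(1-\gamma)^\Xi$ if that symbol appears within $n$ draws, and $\omega=0$ otherwise.

Under $\Pr_0$, let all outputs be fair Bernoulli variables. Under $\Pr_i$, give Solution $i$ success probability $1/2-2\Delta\prod_\ell\omega_\ell$. Under the true inputs, $\mathrm E\omega_\ell\ge1-3\gamma$. For small $\gamma$, Solution $i$ is therefore optimal with gap at least $\Delta$.

Under $\Pr_0$, the unobserved points of $\mathcal S$ remain uniform and independent of the history. Almost surely, none is an atom of a queried input model. Every query thus induces a law $q$ on at most $\bar m=m+1$ symbols.

*Step 2: the score is small for every such $q$.* If $q$ has fewer than $r$ support points, then $\omega=0$. Otherwise, extend the draws indefinitely. Let $V_1,\dots,V_r$ be the distinct symbols in order of appearance, and put $q_j=q(\{V_1,\dots,V_j\})$, with $q_0=0$.

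Given these symbols, the numbers of repeats between successive new symbols are independent geometric variables with means $o_j=q_j/(1-q_j)$. A geometric law is an exponential mixture of Poisson laws. Hence $\Xi$ is mixed Poisson with intensity
$$\Lambda=\sum_{j<r}o_jE_j,$$
where the $E_j$ are i.i.d. unit exponentials independent of the symbols.

Set $y_j=q(V_j)/(1-q_{j-1})$. Then $o_j=\prod_{t\le j}(1-y_t)^{-1}-1\ge\sum_{t\le j}y_t$. Given the earlier symbols, $V_j$ has a law $q'$ on at most $\bar m$ points, and $y_j=q'(V_j)$. Therefore
$$\mathrm E[\min(y_j,2/\bar m)\mid V_1,\dots,V_{j-1}]\ge\sum_{x:q'_x>0}\Big(\frac{2q'_x}{\bar m}-\frac1{\bar m^2}\Big)\ge\frac1{\bar m}.$$
By the Azuma–Hoeffding inequality, $o_j\ge(j-n^{3/4})_+/\bar m$ for all $j<r$, except with probability at most $ne^{-\sqrt n/2}$.

The sum $\bar m^{-1}\sum_{j<r}(j-n^{3/4})_+E_j$ has mean $(1-o(1))\mu$. A Chernoff bound shows that it falls below $(1-\gamma)\mu$ with probability exponentially small in $n$. Thus, uniformly in $q$,
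$$\Pr\{\Lambda<(1-\gamma)\mu\}\le e^{-\sqrt n/3}.$$

Now $\mathrm E[a_\Xi(1-\gamma)^\Xi\mid\Lambda]=e^{-\gamma\Lambda}f_a((1-\gamma)\Lambda)$. Truncation at $n$ draws changes the score by at most $(1-\gamma)^{\sqrt n}$. Since $\mu=o(\sqrt n)$,
$$|\mathrm E_q\omega|\le2\exp\{-(\pi^2/2-\gamma)(1-\gamma)^2\mu\}.$$

*Step 3: information per replication.* Choose $i$ that is selected with probability at most $1/2$ under $\Pr_0$. Compare the joint laws of the sets $\mathcal S_\ell$ and the history under $\Pr_0$ and $\Pr_i$. Only the output of a replication is observed, so each replication contributes at most $10\Delta^2\prod_\ell(\mathrm E_{q_\ell}\omega_\ell)^2$ to the divergence. By (EC.4),
$$\log N^*\ge(\pi^2-2\gamma)(1-\gamma)^2\sum_\ell\mu_\ell-O(1).$$
Let $\gamma\downarrow0$ and use $\sum_\ell\mu_\ell=\Psi/2$. ∎

### Proof of Corollary 2

For fixed $x>0$, take $m=\lceil x(\pi^2/4)n^2/\log n\rceil$. Theorem 4 gives $N^*(m)=n^{2/x+o(1)}$. If $x>1$, this is $o(m)$, so $T^*\le(1+o(1))cm$. If $x<1$, a procedure with budget $cm$ has at most $m$ observations and fewer than $N^*(m)$ replications, so it cannot be correct. Let $x\to1$. ∎
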